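# Online Robust Reinforcement Learning with Unknown Uncertainty Sets: Minimax Regret and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning in which an adaptive adversary chooses every transition from an uncertainty set that the learner does not know. The learner wants to earn the optimal robust value. The model contains zero-sum Markov games with an unobserved opponent. Known efficient algorithms have worst-case regret of order $K^{2/3}$ over $K$ episodes. The rate $\sqrt K$ was known only for state-action rectangular sets, and without an efficient algorithm.

For $S$ states, $A$ actions and horizon $H$, we give a model-free algorithm with regret $\widetilde{\mathcal O}(H^3\sqrt{S^3AK})$ that uses $\mathcal O(A+\log K)$ amortized operations per step. A computationally inefficient variant has regret $\widetilde{\mathcal O}(H^3S\sqrt{AK})$. We also prove a lower bound of $\Omega(S\sqrt{AK})$ for large $K$. This determines the minimax regret up to logarithms and a polynomial in $H$, and shows that its dependence on $S$ is worse than in ordinary Markov decision processes. The upper bounds hold for all state-rectangular sets. They give $\sqrt K$ regret against the Nash value of a Markov game, whatever the number of opponent actions.

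## 1 Introduction

Most regret bounds in reinforcement learning (RL) assume that an action taken in a given state always has the same distribution of outcomes. This fails when outcomes also depend on other agents, on hidden variables, or on conditions that drift. A robust Markov decision process (RMDP) makes a weaker assumption (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). Each state has a set of possible transition laws, and an adversary, called nature, picks one at every visit.

We consider a learner who faces this adversary while learning and knows nothing about the sets. Competing with the best fixed policy in hindsight then has a cost exponential in the horizon (Tian et al., 2021). The standard benchmark is therefore the optimal robust value, which is the reward that the learner could guarantee if it knew the sets.

Two kinds of guarantee are available. Tian et al. (2021) gave an efficient algorithm with regret of order $K^{2/3}$, stated for Markov games with an unobserved opponent, and left open whether $\sqrt K$ is possible. Appel and Kosoy (2025) reached $\sqrt K$ for sets that factor across actions, and left computational efficiency open. We address both problems.

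> *What is the minimax regret when the uncertainty sets are unknown, and can an efficient algorithm attain the rate $\sqrt K$?*

The difficulty is that nature can be generous at first and then lower the rewards slowly. An estimate that must remain above the robust value lags behind such a decline, and the total lag is of order $K^{2/3}$. An estimate that may fall below the robust value avoids the lag, but its errors enter the estimates at all earlier steps. Our algorithms allow these errors and confine them to a small number of time windows. Our results have three parts.

- (*Hardness.*) The regret must grow linearly in the number of states, and an analysis based on optimistic estimates alone cannot beat $K^{2/3}$.
- (*Algorithms.*) One reduction gives both an efficient $\sqrt K$ algorithm and an algorithm with optimal dependence on $S$, $A$ and $K$.
- (*Extension and application.*) The guarantees carry over to Markov games and to RL with aggregated states.

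### 1.1 Contributions

**A lower bound.** Every algorithm has regret $\Omega(S\sqrt{AK})$ on some RMDP, provided that $H\ge\lceil\log_AS\rceil+2$ and $K$ is large (Theorem 3.2). In our construction, nature poses $\Omega(S)$ independent bandit problems, each with $\Omega(SA)$ arms, and one policy is optimal for all of them.

**An efficient algorithm.** We reduce learning to a deterministic search problem that we call the descent game (Theorem 4.5). A bisection rule for this game gives regret $\widetilde{\mathcal O}(H^3\sqrt{S^3AK})$ in total time $\mathcal O(KH(A+\log K))$ (Corollary 4.6). To our knowledge, this is the first polynomial-time algorithm with regret $\mathrm{poly}(S,A,H)\sqrt K$ for this problem. For sets that do not factor across actions, we know of no earlier bound of this form at any computational cost.

**The minimax rate.** A second rule gives regret $\widetilde{\mathcal O}(H^3S\sqrt{AK})$ (Corollary 4.7), which matches the lower bound in $S$, $A$ and $K$. It takes time exponential in $SH$.

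**Games and aggregation.** Both upper bounds hold against every value function that is consistent with nature's actual choices. This gives $\sqrt K$ regret against the empirical Nash value of a Markov game (Section 5). It also covers state aggregations that preserve only the optimal value and one near-optimal policy (Section 6).

### 1.2 Related Works

**Robust RL against an acting adversary.** Lim et al. (2013) study learning when the uncertainty sets are known. Appel and Kosoy (2025) treat unknown sets within a general theory of robust decision making, and theirs is the closest result to ours. Kosoy and Pathak (2026) study computational tractability for robust bandits. Schlisselberg et al. (2026) compete with a fixed policy when only a few steps of each episode are adversarial. A separate line of work learns a robust policy from samples of a fixed nominal model (e.g., Shi et al., 2023). There, nature does not act on the data.

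**Online Markov games.** When the opponent's actions are observed, $\sqrt K$ regret against the game value is known, with a dependence on the number $B$ of those actions (Wei et al., 2017; Xie et al., 2020). Tian et al. (2021) remove both the observation and the dependence on $B$, at the rate $K^{2/3}$. Liu et al. (2026) introduce the empirical Nash value and obtain better rates against opponents that change little. Their worst-case rate is still $K^{2/3}$.

| Uncertainty sets | Reference | Regret | Polynomial time |
|---|---|---|---|
| Markov game, opponent unobserved | Tian et al. (2021) | $\widetilde{\mathcal O}(H^2(SA)^{1/3}K^{2/3})$ | yes |
| Markov game, opponent unobserved | Liu et al. (2026) | order $K^{2/3}$ in the worst case | yes |
| $\mathcal S\times\mathcal A$-rectangular | Appel and Kosoy (2025) | $\widetilde{\mathcal O}(\mathrm{poly}(S,A,H)\sqrt K)$ | not shown |
| $\mathcal S$-rectangular | Corollary 4.6 | $\widetilde{\mathcal O}(H^3\sqrt{S^3AK})$ | yes |
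| $\mathcal S$-rectangular | Corollary 4.7 | $\widetilde{\mathcal O}(H^3S\sqrt{AK})$ | no |
| each of the above | Theorem 3.2, Corollary 5.1 | $\Omega(S\sqrt{AK})$ | (lower bound) |

*Table 1. Regret against the robust value. The $\mathcal S$-rectangular model contains the other two.*

**Techniques.** Our algorithm assigns control by auction, and each winner is paid the reward plus the next winner's bid. This scheme goes back to the bucket brigade of Holland (1986) and the Hayek machine of Baum (1999). Oesterheld et al. (2023) use subsidized bidders to bound overestimation, and Appel and Kosoy (2025) build their estimator from a betting market. Our bidders run EXP3-IX (Kocák et al., 2014; Neu, 2015). Our two rules draw on binary search with lies (Rivest et al., 1980) and on the promotion and elimination steps of Winnow (Littlestone, 1988). The lower bound uses the bandit argument of Auer et al. (2002) on a tree, as in Domingues et al. (2021). The new ingredients are the descent game, its use at all time scales at once, and the reuse of states in the lower bound.

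### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the distributions on $\mathcal X$. Inequalities between functions are pointwise. The symbol $\widetilde{\mathcal O}$ omits constants and logarithms. For $K\ge2$ and a failure probability $\delta\in(0,1)$, we set
$$\lambda=\lceil\log_2(K+1)\rceil\ge2,\qquad \iota=\ln(3AHK/\delta)\ge1.$$

## 2 Preliminaries

### 2.1 Robust Markov Decision Processes

Let $\mathcal S$ and $\mathcal A$ be finite sets of sizes $S$ and $A$. A *kernel* $P$ assigns to each action $a$ a distribution $P(\cdot|a)$ of a reward $r\in[0,1]$ and a next state $s'\in\mathcal S$. For $V:\mathcal S\to\mathbb R$, put
$$[PV](a)=\mathbb E_{(r,s')\sim P(\cdot|a)}[r+V(s')].$$

An $\mathcal S$-rectangular RMDP specifies a nonempty set $\mathcal U_h(s)$ of kernels for every $(h,s)\in[H]\times\mathcal S$. We assume nothing else about these sets. The optimal robust value is defined by $V^\star_{H+1}=0$ and
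$$V_h^\star(s)=\max_{\pi\in\Delta(\mathcal A)}\ \inf_{P\in\mathcal U_h(s)}\ \sum_a\pi(a)[PV^\star_{h+1}](a).\tag{2.1}$$
The RMDP is $\mathcal S\times\mathcal A$-rectangular if each $\mathcal U_h(s)$ is a product over actions. This special case describes a nature that moves after seeing the action.

### 2.2 Learning against an Adaptive Nature

The learner knows $\mathcal S$, $\mathcal A$, $H$ and $K$. In episode $k$, nature picks the initial state $s_1^k$. At step $h$, it picks $P_h^k\in\mathcal U_h(s_h^k)$, using the entire past. The learner then draws $a_h^k$ with fresh randomness and observes $(r_h^k,s_{h+1}^k)\sim P_h^k(\cdot|a_h^k)$. It never observes $P_h^k$. We let $\mathcal F_h^k$ contain everything up to and including the choice of $P_h^k$.

**Regret.** For functions $W=(W_h)$, define
$$\mathrm{Regret}_W(K)=\sum_{k=1}^K\Big(W_1(s_1^k)-\sum_{h=1}^Hr_h^k\Big),\qquad \mathrm{Regret}(K)=\mathrm{Regret}_{V^\star}(K).$$
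Our upper bounds hold for all $W$ of the following kind.

**Definition 2.1 (Certificate).** Functions $W_h:\mathcal S\to(-\infty,H]$ with $W_{H+1}=0$ form a *certificate* for a run if some Markov policy $\pi$ satisfies
$$W_h(s_h^k)\le\sum_a\pi_h(a|s_h^k)\,[P_h^kW_{h+1}](a)\qquad\text{for all }(k,h)\in[K]\times[H].\tag{2.2}$$

Both $W$ and $\pi$ may be chosen in hindsight. By (2.1), $V^\star$ is a certificate for every run.

## 3 Hardness Results: The Cost of Unknown Uncertainty Sets

An ordinary MDP can hide one good action among about $SA$ candidates. In the next example, nature does this many times with the same states. The rewards decline from phase to phase, so a state that was once a decoy can later lie on the optimal path.

**Example 3.1 (A reusable tree).** Let $S,A\ge2$, $M=\lfloor S/2\rfloor$ and $B\in[M]$. Let $d=\lceil\log_AS\rceil$ and $D=d+2\le H$. Fix a rooted tree with $M$ leaves, all at depth $d$, in which each node has at most $A$ children. At each internal node, fix a map from the actions onto the children.

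Split the episodes into $B$ consecutive phases, each of length at least $T=\lfloor K/B\rfloor$. Set $C_{D+1}=0$ and
$$\gamma=\tfrac18\sqrt{AM/T},\qquad C_h=(B+1)^{D-h}\gamma,\qquad c_h=C_h-C_{h+1}\qquad(2\le h\le D).$$
Each phase has a *needle*, which is a pair consisting of a leaf and an action. Initially no pair $(h,s)$ is *frozen*. Phase $i$ proceeds as follows.

1. For $2\le h\le D$, the nodes at depth $h-2$ are placed, in a fixed order, on the lowest-numbered states that are not frozen at step $h$.
2. Episodes start at a fixed state $s_1$. Every action there pays $iC_2$ and leads to the root.
3. At steps $2\le h<D$, an action pays $\frac12-ic_h$ and leads to the corresponding child.
4. At step $D$, the reward is Bernoulli with mean $\frac12-i\gamma$. The mean at the needle is larger by $\gamma$. The next state is $s_1$.
5. When the phase ends, the pairs $(h,s)$ on the path from the root to the needle are frozen.

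At pairs $(h,s)$ that no phase uses in this way, all actions pay $0$ and lead to $s_1$. The set $\mathcal U_h(s)$ is the product, over actions $a$, of the sets of distributions assigned to $(h,s,a)$.

**Theorem 3.2 (Lower bound).** *Suppose that $K\ge AS^{2d+4}$. For every algorithm, there is a choice of needles in Example 3.1 for which*
$$\mathbb E[\mathrm{Regret}(K)]\ge\tfrac1{80}\sqrt{BSAK}.$$
*With $B=\lfloor S/2\rfloor$, this is at least $\frac1{140}S\sqrt{AK}$.*

*Proof.* See Appendix A.1. ∎

The threshold on $K$ is at most quasi-polynomial in $SA$, and it is polynomial if $A\ge S^{\Omega(1)}$. Thus the extra factor $\sqrt S$ over ordinary MDPs cannot be absorbed into logarithms.

Our second result concerns the usual method of proof. Given estimates $V_1^k$, one writes
$$\mathrm{Regret}_W(K)=\underbrace{\sum_k\Big(V_1^k(s_1^k)-\sum_hr_h^k\Big)}_{\text{Term (i)}}+\underbrace{\sum_k\Big(W_1(s_1^k)-V_1^k(s_1^k)\Big)}_{\text{Term (ii)}}\tag{3.1}$$
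and discards Term (ii) by making the estimates optimistic.

**Proposition 3.3 (Optimistic estimates lag).** *Let $S=A=H=1$ and $K\ge12$. Suppose that estimates $V_1^k\in[0,1]$, computed before episode $k$, satisfy $\mathbb P(V_1^k\ge V_1^\star)\ge1-1/K$ for every $k$, every RMDP and every nature. Then on some instance, Term (i) has expectation at least $K^{2/3}/16-1$.*

*Proof.* See Appendix A.2. ∎

Proposition 3.3 is not a lower bound on regret. It shows that to bound both terms of (3.1) by $\widetilde{\mathcal O}(\sqrt K)$, we must let the estimates be too low some of the time.

## 4 A Descent Game, Algorithms, and Regret Analysis

Section 4.1 isolates the search problem behind our algorithm. Section 4.2 describes the algorithm, and Section 4.3 states its guarantees.

### 4.1 The Descent Game: Limiting Underestimation

In the following game, a level stands for an estimate of a value, and a strike stands for evidence that the estimate is too high. Evidence at step $h$ is reliable only if the estimates at step $h+1$ were not too low.

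**Definition 4.1 (Descent game).** Let $N\le K$ be a power of two. The *positions* are the pairs $(h,s)$, and the *levels* are $0,\dots,N-1$. The game lasts at most $K$ rounds.

At the start of a round, a *rule* assigns a level $u_h(s)$ to each position. An adversary then repeatedly *strikes* a position whose level is positive, and the rule must give that position a strictly lower level. The round ends when the adversary stops.

A *target* $x$ assigns a level $x_h(s)$ to each position. Let $u$ denote the final levels of a round.

- The round *misses* $x$ if $u_h(s)<x_h(s)$ for some $(h,s)$.
- The target $x$ is *consistent* with the round if the following holds for each $h$: if $h=H$ or $u_{h+1}\ge x_{h+1}$, then for every $s$, each level at which $(h,s)$ was struck exceeds $x_h(s)$.

**Definition 4.2 (Admissible rule).** A rule is *$(n,m)$-admissible* if every play with $T$ rounds has two properties.

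1. A target that is consistent with all rounds is missed in at most $n$ rounds.
2. The number of level assignments, which is $SHT$ plus the number of strikes, is at most $mT$.

Starting at the top and descending one level at a time never misses a consistent target, but it allows about $N$ strikes per position. We need both $n$ and $m$ to be logarithmic in $N$.

**The rule `Bisect`.** Let $n=SH\lambda$. Each position keeps a set of levels, called *rungs*, which is initially $\{0\}$. For a rung $v$, let $v^+$ be the next rung above $v$, or $N$ if there is none. A rung is *retired* when it is struck for the $(n+1)$-st time. Retired rungs still count in the definition of $v^+$.

- At the start of a round, each position takes its highest unretired rung.
- After a strike, the position moves to the next unretired rung below.
- At the end of a round, each position whose final level $u$ has $u^+-u\ge2$ adds the rung $(u+u^+)/2$.

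The differences $v^+-v$ are powers of two, so all rungs are integers.

**Proposition 4.3.** *`Bisect` is $(SH\lambda,\ 2S^2H^2\lambda)$-admissible.*

*Proof.* See Appendix B.1. ∎

**The rule `Weights`.** Each of the $N^{SH}$ targets has a weight, initially $1$.

- At the start of a round, let $p$ be the weights normalized to sum to one. Set all levels to $N-1$. For each $h$, make a copy $q_h$ of $p$. We write $\Phi_h=1-\sum_xq_h(x)$ for the mass removed from this copy so far.
- When $(h,s)$ is struck at level $v$, set the *quota* to $(\Phi_h+1/K)/(3SH)$. Remove mass from $q_h$ at the targets with $x_h(s)<v$, in decreasing order of $x_h(s)$, until exactly the quota has been removed or no such mass remains. If the quota is met, the new level is $x_h(s)$ for the last target $x$ that lost mass. Otherwise the new level is $0$.
- At the end of a round, set the weight of each inconsistent target to $0$. Double the weight of each consistent target that was missed.

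The target $x\equiv0$ is always consistent, so $p$ is well defined.

**Proposition 4.4.** *`Weights` is $(2SH\lambda,\ 6SH^2\lambda)$-admissible.*

*Proof.* See Appendix B.2. ∎

### 4.2 Algorithm Design: AUCTION-VL

Fix an $(n,m)$-admissible rule, and set
$$L=\Big\lceil\sqrt{mAK\iota/(nH)}\Big\rceil,\qquad J=\lfloor\log_2(K/L)\rfloor.$$
If $J<1$, the algorithm always plays one fixed action. Otherwise it uses *scales* $j\in[J]$, with parameters
$$\varepsilon_j=H2^{-j},\qquad \eta_j=\frac{2^{-j}}{3A},\qquad b_j=14AH\iota\,2^j.$$

**Windows.** Scale $j$ divides the episodes into consecutive *windows* of length $2^jL$, where the last may be shorter. It runs its own copy of the rule with $N=2^j$ and plays one round per window.

**Accounts.** At any time, each scale $j$ has one open *account* at each position. The account bids $\varepsilon_ju_h^j(s)$, where $u_h^j(s)$ is the current level in copy $j$ of the rule. It also holds a balance and a distribution $\mu$ over actions. A new account has balance $b_j$ and uniform $\mu$, and it replaces the previous account of its scale and position.

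> **Algorithm 1: Auction Value Learning (`AUCTION-VL`)**
>
> For episodes $k=1,\dots,K$:
>
> 1. For each scale whose window starts at $k$, end its current round, if any. Start a new round and open a new account at every position.
> 2. Let $V_h^k(s)=\max_j\varepsilon_ju_h^j(s)$ be the highest bid at $(h,s)$, and let $V_{H+1}^k=0$.
> 3. For steps $h=1,\dots,H$:
>    - The account with the highest bid at $(h,s_h^k)$ *acts*, with ties broken by smallest scale. Let $j$ be its scale and $\mu$ its distribution.
>    - Draw $a_h^k\sim\mu$, observe $(r_h^k,s_{h+1}^k)$, and set $y_h^k=r_h^k+V_{h+1}^k(s_{h+1}^k)$.
>    - Add $y_h^k-V_h^k(s_h^k)$ to the account's balance.
>    - Multiply $\mu(a_h^k)$ by $\exp\!\big(-\eta_j\frac{1-y_h^k/(2H)}{\mu(a_h^k)+\eta_j}\big)$ and renormalize $\mu$.
>    - If the balance is negative, strike $(h,s_h^k)$ in copy $j$ of the rule, and open a new account at the level that the rule returns.

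Bids lie in $[0,H]$, so $y_h^k\in[0,2H]$. An account that bids $0$ never loses money, so only positive levels are struck. The accounts of step $h$ do not change during an episode before step $h$ is played. Hence the learner follows a Markov policy $\mu^k$ that is fixed at the start of episode $k$.

The window lengths balance two costs. Testing a bid to accuracy $\varepsilon_j$ costs about $1/\varepsilon_j$, so fine scales must open accounts rarely. Underestimating by $\varepsilon_j$ for a whole window costs $\varepsilon_j$ times its length, so coarse scales must reset often. With lengths proportional to $1/\varepsilon_j$, each of the two total costs is the same at every scale.

### 4.3 Theoretical Guarantees

**Theorem 4.5 (Regret of `AUCTION-VL`).** *Run Algorithm 1 with an $(n,m)$-admissible rule, where $m\ge nH$. Against any nature, with probability at least $1-\delta$, every certificate $W$ for the run satisfies*
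$$\mathrm{Regret}_W(K)\le46\,\lambda\sqrt{nmH^3AK\iota}.$$

*Proof.* See Appendix C. ∎

**Corollary 4.6 (Efficient algorithm).** *With `Bisect`, with probability at least $1-\delta$, every certificate $W$, and in particular $V^\star$, satisfies*
$$\mathrm{Regret}_W(K)\le66\,\lambda^2H^3\sqrt{S^3AK\iota}.$$
*The algorithm uses $\mathcal O(KH(A+\log K))$ operations in total.*

**Corollary 4.7 (Optimal dependence on $S$, $A$ and $K$).** *With `Weights`, with probability at least $1-\delta$, every certificate $W$ satisfies*
$$\mathrm{Regret}_W(K)\le160\,\lambda^2H^3S\sqrt{AK\iota}.$$

*Proof of both corollaries.* Substitute Propositions 4.3 and 4.4 into Theorem 4.5. The running time is checked in Appendix C.5. ∎

Taking $\delta=1/K$ gives bounds of the same order in expectation. In the range of Theorem 3.2, the minimax expected regret therefore lies between $\Omega(S\sqrt{AK})$ and $\widetilde{\mathcal O}(H^3S\sqrt{AK})$. Below, $\mathcal R$ denotes the bound of Corollary 4.6 or 4.7, according to the rule used.

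## 5 Extension: Markov Games with an Unobserved Opponent

Consider a zero-sum Markov game with outcome distributions $P_h(\cdot|s,a,b)$, in which the two players move simultaneously. Before episode $k$, the opponent picks a Markov policy $\nu^k$ based on the past. The learner sees neither $\nu^k$ nor the opponent's actions.

For a mixed opponent action $\nu$, define the kernel $P_{h,s}^\nu(\cdot|a)=\sum_b\nu(b)P_h(\cdot|s,a,b)$. If $\mathcal U_h(s)$ consists of all these kernels, then (2.1) is the recursion for the Nash value $V^\star$. Restricting $\nu$ to $\{\nu_h^k(\cdot|s):k\in[K]\}$ gives the *empirical Nash value* $\widehat V\ge V^\star$ of Liu et al. (2026). Let $V_1^{\mu,\nu}$ be the expected return of a pair of policies.

**Corollary 5.1.** *With probability at least $1-2\delta$, Algorithm 1 satisfies*
$$\sum_{k=1}^K\Big(\widehat V_1(s_1^k)-V_1^{\mu^k,\nu^k}(s_1^k)\Big)\le\mathcal R+H\sqrt{K\iota}.$$
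*Conversely, under the conditions of Theorem 3.2, every algorithm has expected regret at least $\frac1{80}\sqrt{BSAK}$ against the Nash value of some game with $B\le S/2$ opponent actions. This holds even if those actions are observed.*

*Proof.* See Appendix D.1. ∎

This answers the question of Tian et al. (2021): the optimal exponent of $K$ is $1/2$. Moreover, once the opponent has at least $S/2$ actions, observing them improves the minimax regret for large $K$ by at most logarithms and a polynomial in $H$.

## 6 Application: Learning with Aggregated States

Consider an ordinary episodic MDP on a large finite state space $\mathcal X$, with optimal values $V_h^\circ$ and $Q_h^\circ$. The learner sees only $\phi(x)$, for some map $\phi:\mathcal X\to\mathcal S$. Dong et al. (2019) obtain $\sqrt K$ regret, plus an approximation term, when $Q^\circ$ is nearly constant on aggregated state-action pairs. The following condition, a relaxed form of $a^*$-irrelevance (Li et al., 2006), places no restriction on the values of suboptimal actions.

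**Assumption 6.1.** There are $\zeta\ge0$, functions $w_h:\mathcal S\to[0,H]$ and a Markov policy $\pi$ on $\mathcal S$ such that, for all $h$ and $x$,
$$|V_h^\circ(x)-w_h(\phi(x))|\le\zeta,\qquad\sum_a\pi_h(a|\phi(x))\,Q_h^\circ(x,a)\ge V_h^\circ(x)-\zeta.$$

**Corollary 6.2.** *Under Assumption 6.1, with probability at least $1-\delta$, Algorithm 1 run on $\mathcal S$ satisfies*
$$\sum_k\Big(V_1^\circ(x_1^k)-\sum_hr_h^k\Big)\le\mathcal R+4HK\zeta.$$

*Proof.* See Appendix D.2. ∎

The algorithm does not use $\zeta$, and the bound does not depend on $|\mathcal X|$.

## 7 Conclusions and Discussions

For large $K$, online robust RL with unknown rectangular uncertainty sets has minimax regret $S\sqrt{AK}$, up to logarithms and a polynomial in $H$. A model-free algorithm attains the rate $\sqrt{AK}$ efficiently.

Three questions remain open. Our efficient algorithm loses a factor of $\sqrt S$, and we do not know whether this is necessary. We have not determined the optimal power of $H$. Finally, both rules rely on the ordering of the steps within an episode, so our proofs do not cover average-reward problems.

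## Appendix A Proofs for the Hardness Results

We use Pinsker's inequality and the following bound on the Bernoulli relative entropy:
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\tfrac{16}3(p-q)^2\qquad\text{for }q\in[\tfrac14,\tfrac34].\tag{A.1}$$

### A.1 Proof of Theorem 3.2

**Step 1: the example is well defined.** Each depth of the tree has at most $M$ nodes. During any phase, fewer than $B\le S-M$ states are frozen at each step, so the nodes can be placed.

Since $T\ge K/(2B)$, we have $\gamma\le\frac18\sqrt{AS^2/K}\le\frac18S^{-(d+1)}$. As $B+1\le S$, this gives $BC_2\le S^{d+1}\gamma\le\frac18$. Hence all rewards lie in $[0,1]$, and all Bernoulli means lie in $[\frac14,\frac12]$.

**Step 2: the robust value.** For $2\le h\le D$, put
$$z_h(i)=\gamma+\tfrac12(D-h+1)-iC_h,$$
which decreases in $i$. Let $i(h,s)$ be the phase after which $(h,s)$ is frozen, or $B+1$ if it is never frozen. We show by backward induction that
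$$V_h^\star(s)\ge z_h(i(h,s))\tag{A.2}$$
for every pair that carries a tree node in some phase.

Fix such a pair and write $i=i(h,s)$. The pair is used only in phases $i'\le i$. If $i\le B$, let $a$ be an action that follows the path to the needle of phase $i$, which at step $D$ is the needle action itself. If $i=B+1$, let $a$ be arbitrary. It suffices to check that $a$ earns at least $z_h(i)$ under the distribution of every phase that uses the pair.

Let $h=D$. The mean reward of $a$ is $\frac12-(i-1)\gamma=z_D(i)$ in phase $i$, and it is at least this in earlier phases.

Let $h<D$. In phase $i$, the successor is also frozen after phase $i$. So the reward plus the successor's value is at least $\frac12-ic_h+z_{h+1}(i)=z_h(i)$. In a phase $i'<i$, it is at least
$$\tfrac12-(i-1)c_h+z_{h+1}(B+1)=z_h(i)+c_h-(B+1-i)C_{h+1}\ge z_h(i),$$
because $c_h=BC_{h+1}$. This proves (A.2).

The root of phase $i$ is frozen after phase $i$. Therefore
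$$V_1^\star(s_1)\ge\min_i\{iC_2+z_2(i)\}=\gamma+\tfrac12(D-1).$$
An episode that does not play the needle has mean return $iC_2+\sum_{h=2}^D(\frac12-ic_h)=\frac12(D-1)$. An episode that plays it has mean return larger by $\gamma$. So the expected regret is at least $\gamma$ times the expected number of episodes that do not play the needle.

**Step 3: finding the needles.** Draw the needles independently and uniformly. Fix a phase, and condition on the earlier needles and episodes. This determines the placement of the tree.

Let $N_z$ count the plays of the leaf-action pair $z$ in the first $T$ episodes of the phase. Let $\mathbb E_z$ denote expectation when the needle is $z$, and $\mathbb E_0$ expectation when no mean is raised. By the chain rule for relative entropy, (A.1) and Pinsker's inequality,
$$\mathbb E_z[N_z]\le\mathbb E_0[N_z]+T\sqrt{\tfrac83\gamma^2\,\mathbb E_0[N_z]}.$$
Average over the $AM\ge2$ choices of $z$, and use $\sum_zN_z=T$ and Jensen's inequality. The expected number of needle plays is then at most
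$$\frac T{AM}+T\sqrt{\frac{8\gamma^2T}{3AM}}\le\frac T2+\frac T{\sqrt{24}}\le\frac{3T}4.$$
Summing over phases, and using $T\ge K/(2B)$ and $M\ge S/3$, gives
$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{B\gamma T}4=\frac B{32}\sqrt{AMT}\ge\frac{\sqrt{BSAK}}{32\sqrt6}\ge\frac{\sqrt{BSAK}}{80}.$$
Some fixed choice of needles attains this average. The last claim follows from $\lfloor S/2\rfloor\ge S/3$. ∎

### A.2 Proof of Proposition 3.3

Let $G=\lceil K^{1/3}\rceil$, $\gamma=1/(4G)$ and $v_i=\frac34-i\gamma$ for $0\le i\le G$. Split the episodes into at most $G$ blocks of length at most $G^2$. In instance $i$, the uncertainty set consists of the Bernoulli laws with mean at least $v_i$, so $V_1^\star=v_i$. Nature uses the mean $v_{\min\{i,i'\}}$ in block $i'$. Let $\mathbb P_i$ be the law of the run in instance $i$.

Fix an episode $k$ in block $i\ge1$. The history before $k$ has the same law in instances $i$ and $G$. Hence $\mathbb P_G(V_1^k<v_i)\le1/K$.

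By (A.1), the relative entropy between the laws of this history in instances $i$ and $i-1$ is at most $\frac{16}3G^2\gamma^2=\frac13$. Therefore
$$\mathbb P_G(V_1^k\ge v_{i-1})\ge1-\tfrac1K-\tfrac1{\sqrt6}\ge\tfrac12.$$
It follows that $\mathbb E_G[V_1^k-r_1^k]\ge\gamma/2-1/K$. Summing over $k$ and using $G\le2K^{1/3}$ proves the claim. ∎

## Appendix B Proofs for the Descent Game

### B.1 Proof of Proposition 4.3

**Step 1: level assignments.** Over $T$ rounds, a position has at most $T$ positive rungs, and each is struck at most $n+1$ times. The number of assignments is thus at most $SH(n+2)T\le2S^2H^2\lambda T$.

**Step 2: misses.** Let $x$ be consistent with all rounds. Say that $(h,s)$ *fails* in a round if its final level is below $x_h(s)$. Let $\mathcal B_h$ be the set of rounds in which some position $(h',s)$ with $h'\ge h$ fails, and let $\mathcal B_{H+1}=\emptyset$. We prove by backward induction that
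$$|\mathcal B_h|\le(H-h+1)S\lambda.$$

Assume this for $h+1$, so that $|\mathcal B_{h+1}|\le n$. Fix $s$. By consistency, a rung $v\le x_h(s)$ of position $(h,s)$ can be struck only in rounds of $\mathcal B_{h+1}$. It is struck at most once per round, so it is never retired.

Consider a round outside $\mathcal B_{h+1}$ in which $(h,s)$ fails. Let $v$ be the highest rung with $v\le x_h(s)$ at the start of the round. This rung is not retired and is not struck in the round. The position descends through its unretired rungs in order, so its final level $u$ is at least $v$. Since $u$ is a rung and $u<x_h(s)$, we have
$$u=v<x_h(s)<v^+.$$
In particular $v^+-v\ge2$, and the rule bisects $[v,v^+)$.

The interval $[v,v^+)$ containing $x_h(s)$ starts with length $N$ and never grows. It can therefore be bisected at most $\log_2N\le\lambda$ times. Summing over $s$ gives $|\mathcal B_h\setminus\mathcal B_{h+1}|\le S\lambda$, which completes the induction. The rounds that miss $x$ are exactly those of $\mathcal B_1$. ∎

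### B.2 Proof of Proposition 4.4

**Step 1: level assignments.** Fix a round and a step $h$. A strike that meets its quota multiplies $\Phi_h+1/K$ by $1+\frac1{3SH}$. This quantity stays in $[1/K,1+1/K]$. So there are at most $(3SH+1)\ln(K+1)\le4SH\lambda$ such strikes.

Every other strike sends a position to level $0$, which happens at most $S$ times at step $h$. The round therefore has at most $2SH+4SH^2\lambda\le6SH^2\lambda$ assignments.

**Step 2: the mass skipped at one step.** Fix a round with final levels $u$, and define
$$F_h=\{x:\ x_h(s)>u_h(s)\text{ for some }s\},$$
$$G_h=\{x:\ \text{some }(h,s)\text{ was struck at a level at most }x_h(s)\}.$$
Then $G_h\subseteq F_h$. A strike that moves $(h,s)$ from level $v$ to level $v'$ has two properties.

- (a) Afterwards, $q_h(x)=0$ whenever $v'<x_h(s)<v$.
- (b) It removes mass only from targets with $x_h(s)\ge v'$.

Call a strike *final* if it is the last strike at its position in the round. Let $\Lambda_h$ be the mass that final strikes remove from $q_h$.

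If a strike is not final, then its new level $v'$ is struck later. By (b), it removes mass only from $G_h$. Hence all mass removed outside $G_h$ is removed by final strikes. In particular, $\Phi_h\le p(G_h)+\Lambda_h$ at the end of the round.

There are at most $S$ final strikes at step $h$, and $\Phi_h$ never decreases. So $\Lambda_h\le\frac1{3H}(p(G_h)+\Lambda_h+1/K)$, which implies
$$\Lambda_h\le\frac{p(G_h)+1/K}{2H}.$$

Now let $x\in F_h\setminus G_h$, and choose $s$ with $x_h(s)>u_h(s)$. Levels start at $N-1$, so $(h,s)$ was struck. Its final strike was at a level above $x_h(s)$, because $x\notin G_h$. By (a), all the mass of $x$ has been removed, and only final strikes removed it. Thus
$$p(F_h\setminus G_h)\le\Lambda_h\le\frac{p(G_h)+1/K}{2H}.\tag{B.1}$$

**Step 3: the total weight.** Let $F=\bigcup_hF_h$ be the set of missed targets, and let $F_{H+1}=\emptyset$. The set of inconsistent targets is $I=\bigcup_h(G_h\setminus F_{h+1})$, which is contained in $F$.

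If $x\in F\setminus I$ and $h$ is the largest step with $x\in F_h$, then $x\notin G_h$. By (B.1),
$$p(F\setminus I)\le\sum_hp(F_h\setminus G_h)\le\tfrac12\big(p(F)+1/K\big).$$
Since $p(F)=p(F\setminus I)+p(I)$, this gives $p(F\setminus I)\le p(I)+1/K$. The update therefore multiplies the total weight by $1+p(F\setminus I)-p(I)\le1+1/K$.

After at most $K$ rounds, the total weight is at most $eN^{SH}$. A target that is always consistent and is missed $t$ times has weight $2^t$. Hence $t\le SH\lambda+2\le2SH\lambda$. ∎

## Appendix C Proofs for the Analysis of AUCTION-VL

If $J<1$, then $K<2L$, and the trivial bound $\mathrm{Regret}_W(K)\le HK<2HL$ implies Theorem 4.5. We assume $J\ge1$ from now on.

Number the actions of a given account by $t=1,2,\dots$. Suppose that the account has scale $j$ and that its $t$-th action occurs at $(k,h)$. Let $\mu_t$ be its distribution at that time, let $a_t=a_h^k$ and $y_t=y_h^k$, and put
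$$\bar y_t(a)=[P_h^kV_{h+1}^k](a),\qquad \ell_t=1-\frac{y_t}{2H},\qquad \bar\ell_t(a)=1-\frac{\bar y_t(a)}{2H},\qquad \widehat\ell_t(a)=\frac{\ell_t\mathbf 1\{a_t=a\}}{\mu_t(a)+\eta_j}.$$
Let $\mathcal E$ be the event that, for every account, every $a$, and every $\tau$ up to the account's number of actions,
$$\sum_{t\le\tau}\widehat\ell_t(a)\le\sum_{t\le\tau}\bar\ell_t(a)+\frac\iota{\eta_j}.\tag{C.1}$$

**Lemma C.1.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* This is the implicit exploration argument of Neu (2015). Let $z=\eta_j\ell_t\mathbf 1\{a_t=a\}/\mu_t(a)$. Since $\ell_t\in[0,1]$, we have $\eta_j\widehat\ell_t(a)\le z/(1+z)\le\ln(1+z)$. Therefore
$$\mathbb E\big[e^{\eta_j\widehat\ell_t(a)}\,\big|\,\mathcal F_h^k\big]\le1+\eta_j\bar\ell_t(a)\le e^{\eta_j\bar\ell_t(a)}.$$

The identity of the account that acts at $(k,h)$ is $\mathcal F_h^k$-measurable. Fix $(k_0,h_0,a)$, and consider the account whose first action occurs at $(k_0,h_0)$, if there is one. The process $\exp(\eta_j\sum_t(\widehat\ell_t(a)-\bar\ell_t(a)))$, held constant when this account does not act, is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. A union bound over the $KHA$ triples finishes the proof. ∎

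The event $\mathcal E$ does not involve a certificate, and the rest of the argument is deterministic. This is why certificates may be chosen in hindsight.

### C.1 Proof of Theorem 4.5

Assume that $\mathcal E$ holds, and fix a certificate $W$. We bound the two terms of (3.1).

**Step 1: Term (i).** The bids telescope within an episode:
$$V_1^k(s_1^k)-\sum_hr_h^k=\sum_h\big(V_h^k(s_h^k)-y_h^k\big).$$
So Term (i) equals the total net loss of all accounts.

An account acts only while its balance is nonnegative, and one action loses at most $H$. Its net loss is thus at most $b_j+H\le15AH\iota2^j$. Scale $j$ has at most $2K/(2^jL)$ windows, because $2^jL\le K$. By admissibility, it opens at most $2mK/(2^jL)$ accounts. Hence
$$\text{Term (i)}\le30\,JmAH\iota K/L.\tag{C.2}$$

**Step 2: Term (ii).** For each scale $j$, Lemma C.3 below provides a target $x^j$ that is consistent with all rounds of that scale. Call a window of scale $j$ *bad* if its round misses $x^j$. By admissibility, each scale has at most $n$ bad windows.

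Let $j(k)$ be the largest scale at which the window containing episode $k$ is not bad, or $0$ if there is none. Then
$$W_1(s_1^k)-V_1^k(s_1^k)\le2H^22^{-j(k)}.$$
For $j(k)\ge1$, this is (C.4) with $h=1$. For $j(k)=0$, it follows from $W_1\le H$.

If $j(k)=j-1$ for some $j\in[J]$, then $k$ lies in a bad window of scale $j$. There are at most $n2^jL$ such episodes, and together they contribute at most $4nH^2L$. Since $K<2^{J+1}L$, the episodes with $j(k)=J$ contribute at most $4H^2L$. Thus
$$\text{Term (ii)}\le4(nJ+1)H^2L\le8\,JnH^2L.\tag{C.3}$$

**Step 3: combining the bounds.** Let $L_0=\sqrt{mAK\iota/(nH)}$. Since $m\ge nH$, we have $L_0\ge1$, and so $L_0\le L\le2L_0$. Adding (C.2) and (C.3) gives
$$\mathrm{Regret}_W(K)\le(30+16)\,J\sqrt{nmH^3AK\iota}.$$
The theorem follows from $J\le\lambda$. ∎

### C.2 Key Lemmas

**Lemma C.2 (Earnings of an account).** *On $\mathcal E$, every account of scale $j$ satisfies, for all $\tau$ up to its number of actions and all $\pi\in\Delta(\mathcal A)$,*
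$$\sum_{t\le\tau}y_t\ge\sum_{t\le\tau}\sum_a\pi(a)\bar y_t(a)-\varepsilon_j\tau-b_j.$$

**Lemma C.3 (Certificates give consistent targets).** *Let $W$ be a certificate, and define*
$$x_h^j(s)=\max\big\{0,\ \lfloor W_h(s)/\varepsilon_j\rfloor-2(H-h)-1\big\}.$$
*If the final levels of a window of scale $j$ satisfy $u_h\ge x_h^j$, then every episode $k$ in that window satisfies*
$$V_h^k\ge W_h-2(H-h+1)\varepsilon_j.\tag{C.4}$$
*Moreover, on $\mathcal E$, the target $x^j$ is consistent with every round of scale $j$.*

### C.3 Proof of Lemma C.2

Write $\eta=\eta_j$. The account runs exponential weights on the nonnegative losses $\widehat\ell_t$. The standard bound for exponential weights, which follows from $e^{-z}\le1-z+z^2/2$, gives for every $a$
$$\sum_{t\le\tau}\mu_t(a_t)\widehat\ell_t(a_t)\le\sum_{t\le\tau}\widehat\ell_t(a)+\frac{\ln A}\eta+\frac\eta2\sum_{t\le\tau}\mu_t(a_t)\widehat\ell_t(a_t)^2.$$
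We have $\mu_t(a_t)\widehat\ell_t(a_t)=\ell_t-\eta\widehat\ell_t(a_t)\le1$. Summing (C.1) over actions gives $\sum_{t\le\tau}\widehat\ell_t(a_t)\le A(\tau+\iota/\eta)$. Applying (C.1) once more, for the action $a$, we obtain
$$\sum_{t\le\tau}\big(\ell_t-\bar\ell_t(a)\big)\le\frac{2\iota}\eta+\frac32\eta A\tau+\frac32A\iota.$$

Multiply by $2H$ and substitute $\eta=2^{-j}/(3A)$. Since $j\ge1$,
$$\sum_{t\le\tau}\big(\bar y_t(a)-y_t\big)\le\varepsilon_j\tau+12AH\iota2^j+3AH\iota\le\varepsilon_j\tau+b_j.$$
Averaging over $a\sim\pi$ proves the lemma. ∎

### C.4 Proof of Lemma C.3

Since $W_h\le H$, we have $x_h^j(s)\le2^j-1$, so $x^j$ is a target. Levels do not increase within a window, and $V_h^k$ is a maximum over scales. So $u_h\ge x_h^j$ implies
$$V_h^k\ge\varepsilon_jx_h^j\ge W_h-2(H-h+1)\varepsilon_j$$
throughout the window. This is (C.4).

For consistency, fix a window of scale $j$ and a step $h$ such that $h=H$ or $u_{h+1}\ge x_{h+1}^j$. In either case, $V_{h+1}^k\ge W_{h+1}-2(H-h)\varepsilon_j$ throughout the window.

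Consider an account of scale $j$ at $(h,s)$ in this window, whose level $v$ satisfies $1\le v\le x_h^j(s)$. By the definition of $x^j$,
$$\varepsilon_jv\le W_h(s)-2(H-h)\varepsilon_j-\varepsilon_j.$$
Let $\pi$ be the policy in (2.2). Each action $t$ of the account satisfies
$$\sum_a\pi_h(a|s)\,\bar y_t(a)\ge W_h(s)-2(H-h)\varepsilon_j\ge\varepsilon_jv+\varepsilon_j.$$
By Lemma C.2, the balance after $\tau$ actions is
$$b_j+\sum_{t\le\tau}(y_t-\varepsilon_jv)\ge0.$$
So this level is not struck. Level $0$ is never struck either. Hence every struck level at $(h,s)$ exceeds $x_h^j(s)$. ∎

### C.5 Running Time with `Bisect`

For each position and scale, store the unretired rungs in a sorted doubly linked list. Each rung $v$ records $v^+$ and its number of strikes. A new rung is inserted directly above the current one, so every operation of the rule takes constant time per position. Opening an account takes $\mathcal O(A)$ operations. The bids $V_h^k$ are evaluated only at visited states, so each step takes $\mathcal O(A+J)$ operations.

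It remains to count the work at the starts of windows. There are at most $2K/L$ windows over all scales, and each start costs $\mathcal O(SHA)$. For `Bisect`, we have $L^2\ge2SK$. Also $K\ge2L$, because $J\ge1$. Hence $L\ge4S$, and this work is $\mathcal O(KHA)$ in total. ∎

## Appendix D Proofs for the Extension and the Application

### D.1 Proof of Corollary 5.1

The learner faces the kernels $P_h^k=P_{h,s_h^k}^{\nu}$ with $\nu=\nu_h^k(\cdot|s_h^k)$. By its defining recursion, $\widehat V$ is a certificate. So $\mathrm{Regret}_{\widehat V}(K)\le\mathcal R$ with probability at least $1-\delta$.

The return of episode $k$ lies in $[0,H]$. Given the past, $\nu^k$ and $s_1^k$, its mean is $V_1^{\mu^k,\nu^k}(s_1^k)$. The Azuma–Hoeffding inequality then gives the first claim.

For the converse, turn Example 3.1 into a game with opponent actions $b\in[B]$. At $(h,s)$, action $b$ selects the kernel of phase $b$ if that phase uses $(h,s)$, and a fixed element of $\mathcal U_h(s)$ otherwise. Mixed opponent actions cannot lower the infimum of a linear function, so the Nash value is at least the robust value of the example. Let the opponent play $b=i$ throughout phase $i$. Its actions then reveal nothing about the needles, and the proof of Theorem 3.2 applies unchanged. ∎

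### D.2 Proof of Corollary 6.2

Let $P_h^k(\cdot|a)$ be the law of $(r,\phi(x'))$ given the hidden state $x_h^k$ and the action $a$. This is a valid nature in the sense of Section 2.2. With $w_{H+1}=0$, Assumption 6.1 gives
$$\sum_a\pi_h(a|s_h^k)[P_h^kw_{h+1}](a)\ge\sum_a\pi_h(a|s_h^k)Q_h^\circ(x_h^k,a)-\zeta\ge w_h(s_h^k)-3\zeta.$$
Hence $W_h=w_h-3(H-h+1)\zeta$ is a certificate. It satisfies $W_1(\phi(x))\ge V_1^\circ(x)-4H\zeta$ for all $x$, and the claim follows from Corollary 4.6 or 4.7. ∎
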